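# AN AVERAGE-CASE $d/n$ RATE FOR SIMULATION OPTIMIZATION WITH CONDITIONAL VALUE-AT-RISK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the $n$-scenario sample-average approximation of the problem of maximizing revenue over a convex cone of portfolios in $\mathbb R^d$, subject to a conditional value-at-risk constraint. Losses are nonnegative, convex and positively homogeneous, with a bounded tail coefficient of variation. No smoothness, curvature or Lipschitz bound is assumed. For a worst-case revenue vector the relative optimality gap can be of order $\sqrt{d/n}$. We prove that its mean is $O(d/n)$ when the revenue vector has a sufficiently spread log-concave law and the tail probability is averaged over a window of relative width about $1/d$. At a fixed confidence level the bound gains a term of order $n^{-1/2}$ that does not depend on $d$. For large $n$, no method improves on the averaged bound by more than an absolute factor over this class of problems. Related bounds hold under general side constraints when losses are piecewise linear and mean returns are randomly perturbed.

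## 1 INTRODUCTION

A portfolio optimized against simulated market scenarios tends to look safer in those scenarios than it really is. A manager needs to know how far to trust the reported revenue and risk, and how much revenue is lost by acting on them. We study these questions for the program

$$\max\{c^\top x:\ x\in X,\ C(x)\le b\}.\tag{1}$$

Here $x\in\mathbb R^d$ is an allocation, $c$ is a known revenue vector, and $C(x)$ is the conditional value-at-risk (CVaR) at level $\beta$ of a loss $g(\xi,x)$.

CVaR is coherent in the sense of Artzner et al. (1999), and the formula of Rockafellar and Uryasev (2002) makes it convenient to optimize. The *sample-average approximation* of (1) replaces $C$ by the mean of the worst $k=(1-\beta)n$ of $n$ simulated losses. Wang and Ahmed (2008) analyze such approximations through uniform large deviations bounds.

Ghosh (2008) proposed a geometric analysis, which places the sampled feasible set between two dilates of the true one. The relative error is then governed by one number $M$, the largest squared coefficient of variation of the CVaR estimator. The bound stated there has order $\sqrt{M/n}$ and does not involve $d$. Its derivation applies a confidence interval for one portfolio to all portfolios at once. That step has a real cost, since the error can be of order $\sqrt{Md/n}$ for particular $c$ (Remark 2).

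We show that such revenue vectors are exceptional. In the simplest case, let $X=\mathbb R^d$, let the loss be nonnegative, convex and positively homogeneous, and draw $c$ uniformly from the revenue vectors whose optimal value is at most one. The expected fraction of revenue lost by the sample solution, compared with the best portfolio of the same true risk, is then at most an absolute constant times

$$\Big(M+\frac1{1-\beta}\Big)\frac dn,$$

after averaging over $\lceil k/(4d)\rceil$ adjacent confidence levels. To the same accuracy, the errors in the optimal value and in the risk are given by a single sample mean at the true optimum, as the geometric argument suggested. Theorem 1 also covers other convex cones, such as long-only portfolios, and small random perturbations of any given $c$, under a moment condition on short positions.

Rates of order $1/n$ are usually derived from curvature at the optimum, as in Bartl and Mendelson (2022). Yang and Yuan (2026) show how local geometry determines the rate for linear problems. Curvature holds for almost every $c$ (Bolte, Daniilidis, and Lewis 2011), but this gives no uniform finite-sample bound. Without curvature, Carmon, Livni, and Yehudayoff (2023) obtain $d/n+n^{-1/2}$, up to logarithms, for expected convex Lipschitz losses on a Euclidean ball. Caccioli, Kondor, and Papp (2018) study the role of $d/n$ in Gaussian CVaR problems by the replica method.

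The closest methods use random linear perturbations. Absorbing a loss into the perturbation is the device of Kalai and Vempala (2005). Changing variables between perturbation and solution appears, for smooth losses, in Chaudhuri, Monteleoni, and Sarwate (2011) and Abernethy et al. (2019). The stability bound of Suggala and Netrapalli (2020) implies a $1/n$ rate for perturbed expected Lipschitz losses, with a constant quadratic in both $d$ and the Lipschitz bound. Areces, Duchi, and Sommers (2026) use random tilts to find nearly stationary points. Our comparison is one-sided, which lets it treat a CVaR constraint, use only second moments of individual portfolios, and reach the optimal dependence on $d$.

Section 2 sets up the problem, and Section 3 proves the main result. Section 4 treats general side constraints, Section 5 gives the lower bound, and Section 6 lists open questions.

## 2 THE OPTIMIZATION PROBLEM

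Throughout, $g(\xi,\cdot):\mathbb R^d\to[0,\infty)$ is *sublinear*, meaning convex and positively homogeneous, and $Eg(\xi,x)<\infty$ for every $x$. For a linear portfolio take $g=(-\xi^\top x)_+$. The positive part does not change the true or sample CVaR wherever the corresponding value-at-risk is nonnegative.

Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, and write $g_i(x)=g(\xi_i,x)$. The tail probability is $\alpha=1-\beta=k/n$, for an integer $2\le k\le n$. The letter $K$ denotes absolute constants, and $\|Y\|_q=(E|Y|^q)^{1/q}$ for a random variable $Y$.

Put $Q_x(u)=\inf\{t\ge0:P(g(\xi,x)>t)\le u\}$. The value-at-risk is $V(x)=Q_x(\alpha)$, and

$$C(x)=\frac1\alpha\int_0^\alpha Q_x(u)\,du=\min_{t\ge0}\Big\{t+\frac1\alpha E(g(\xi,x)-t)_+\Big\},\tag{2}$$

with the minimum attained at $V(x)$ (Rockafellar and Uryasev 2002). Let $T_j(x)$ be the sum of the $j$ largest of $g_1(x),\dots,g_n(x)$. The sample CVaR is $\hat C=T_k/k$. Both $C$ and $\hat C$ are sublinear, and

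$$\hat C(x)\le R(x):=V(x)+\frac1k\sum_{i=1}^n(g_i(x)-V(x))_+,\qquad ER(x)=C(x).\tag{3}$$

We write $\operatorname{Var}R(x)=\sigma^2(x)/n$ and $M=\sup_{x\in X\setminus\{0\}}\sigma^2(x)/C(x)^2$.

Until Section 4, $X$ is a closed convex cone with nonempty interior, and $C>0$ on $X\setminus\{0\}$. Thus $X$ restricts the proportions of the holdings, and the risk budget sets their scale. Relative errors do not depend on $b$, so we take $b=1$. The feasible set $\Omega=\{x\in X:C(x)\le1\}$ is a convex body. Let $v=v(c)$ and $x^*$ be the optimal value and a solution of (1). Let $\hat v$ and $\hat x$ be those of

$$\max\{c^\top x:\ x\in X,\ \hat C(x)\le1\}.\tag{4}$$

**Assumption 1** *For some $\kappa\ge1$ and all $x\in X$, $\ E(g(\xi,x)-C(x))_+^2\le\kappa\alpha C(x)^2$.*

**Assumption 2** *The vector $c$ is independent of the scenarios and has a density $p=e^{-W}$ with $W:\mathbb R^d\to\mathbb R$ convex. For some $J>0$,*

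$$E\big(g(\xi,\nabla W(c))-J\big)_+^2\le\kappa\alpha J^2.$$

Assumption 2 treats $\nabla W(c)$ as a portfolio and asks that its risk be of order $J$. The scale-free number $D=J\|v(c)\|_4$ measures how concentrated the law of $c$ is. This law only describes which problems are typical. Program (4) uses the realized $c$ and adds no noise.

**Lemma 1**

*a) If $M<\infty$, Assumption 1 holds with $\kappa=1+\alpha M$, so that $\kappa/k=(M+1/\alpha)/n$.*

*b) Let Assumption 1 hold with $X=\mathbb R^d$, and let $p\propto e^{-v}$. Then Assumption 2 holds with $D\le4d$.*

*c) Let Assumption 1 hold, and suppose that $E(g(\xi,-x)-A)_+^2\le\kappa\alpha A^2$ for some $A\ge1$ and all $x\in\Omega$. Let $N(\zeta)=\max_{x\in\Omega}|\zeta^\top x|$, and let $\zeta$ have density proportional to $e^{-dN}$, so that $EN(\zeta)=1$. If $v(c_0)=1$ and $0<\epsilon\le1$, then $c=c_0+\epsilon\zeta$ satisfies Assumption 2 with $J=Ad/\epsilon$ and $D\le5Ad/\epsilon$.*

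**Proof:** For a), since $0\le V\le C$,

$$E(g-C)_+^2\le E(g-V)_+^2=\alpha^2\sigma^2+\alpha^2(C-V)^2\le\alpha^2(M+1)C^2.$$

In b), $\nabla W(c)=x^*\in\Omega$ almost everywhere, so $J=1$ works. The variable $v(c)$ has the Gamma$(d)$ law, whose $L^4$ norm is at most $4d$.

In c), almost everywhere $\nabla W=\pm(d/\epsilon)x$ for some $x\in\Omega$, which gives $J$. Also $v(c)\le1+N(\zeta)$, and $dN(\zeta)$ is Gamma$(d)$. □

Relative errors depend only on the direction of $c$, so b) is equivalent to drawing $c$ uniformly from $\{v\le1\}$. Part c) is a smoothed model in the sense of Spielman and Teng (2004), with the noise density of Hardt and Talwar (2010).

We record two moment bounds. Let $Y\ge0$ satisfy $E(Y-1)_+^2\le\kappa\alpha$. If $P(\mathcal A)\le\alpha$, $t\ge0$ and $m\ge\max\{1,E(Y-t)_+/\alpha\}$, then

$$\|Y1_{\mathcal A}\|_2\le2\sqrt{\kappa\alpha},\qquad\|(Y-t)_+\|_2\le2m\sqrt{\kappa\alpha}.\tag{5}$$

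These follow from $Y\le(Y-1)_++1$ and $(Y-t)_+\le(Y-1)_++\min\{(Y-t)_+,1\}$. Taking $Y=g/C$, $t=V/C$ and $m=1$ gives

$$\operatorname{Var}R(x)\le4\kappa C(x)^2/k,\qquad x\in X.\tag{6}$$

## 3 OPTIMALITY GAP

The best revenue attainable at the true risk of $\hat x$ is $vC(\hat x)$. The *relative optimality gap* is therefore

$$\Gamma=1-\frac{c^\top\hat x}{v\,C(\hat x)}.$$

We bound it together with the errors in value and risk, by setting

$$e_k=E\Big[\Gamma+\Big|\frac v{\hat v}-R(x^*)\Big|+\Big|\frac1{C(\hat x)}-R(x^*)\Big|\ ;\ v>0\Big].$$

The expectation is over $c$ and the scenarios. When $v=0$, the zero portfolio solves both programs. When (4) is unbounded, we put $\Gamma=1$ and $v/\hat v=1/C(\hat x)=0$. A subscript $j$, as in $e_j$ or $C_j$, refers to tail probability $j/n$, with the same $n$ and the same law of $c$.

**Theorem 1** *In the conic setting of Section 2, let Assumptions 1 and 2 hold.*

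*a) At the given confidence level,*

$$e_k\le K\Big\{\frac{\kappa(d+D)}k+\sqrt{\frac\beta k}\Big\}.$$

*b) If $k<n$, then for every integer $1\le w\le k/2$,*

$$\frac1w\sum_{j=k-w+1}^ke_j\le K\Big\{\frac{\kappa(d+D)}k+\frac1w\Big\}.$$

The choice $w=\lceil k/(4d)\rceil$ and Lemma 1 give the bound in the introduction. For an expected-loss constraint ($\beta=0$), part a) gives the $1/n$ rate with no averaging over levels.

The proof shows that an extra scenario can be offset by a small shift of $c$ that leaves the optimal proportions unchanged. Convexity prevents this shift from contracting volume, and Assumption 2 limits the loss of density. The solution therefore performs almost as well on a fresh scenario as on one it has seen.

For a sublinear $G\ge0$, put $\lambda_G(c)=\sup\{c^\top x:x\in X,\ G(x)\le1\}$. This convex function is positive exactly when $v(c)>0$. Let $\mathcal D_G$ be the set of interior points of its domain where it is positive and differentiable. This set differs from $\{0<\lambda_G<\infty\}$ by a null set, and on it the unique maximizer is $\nabla\lambda_G(c)$. Let $x[G]$ be that maximizer, rescaled so that $C(x[G])=1$. Off $\mathcal D_G$, every function of $x[G]$ is taken to be zero.

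Suppose $0<\lambda<\infty$, $x\in X$ and $G(x)>0$. Then $\lambda$ is the optimal value and $x$ is an optimal direction exactly when

$$c^\top z\le\lambda G(z)\ \text{ for all }z\in X,\quad\text{with equality at }z=x.\tag{7}$$

Hence, for a sublinear $G'$ and almost every $c\in\mathcal D_G$,

$$G'\ge G\ \text{ and }\ G'(x[G])=G(x[G])\quad\Longrightarrow\quad x[G']=x[G].\tag{8}$$

In the next two lemmas $f\ge0$ is a fixed sublinear function. Write $f(x)=\max_{\ell\in L}\ell^\top x$, where $L$ is compact, convex and contains $0$. Put $p_s(c)=\min_{\ell\in L}p(c+s\ell)$. This is nonincreasing in $s\ge0$, and $p_0=p$.

**Lemma 2** *For every sublinear $G\ge0$ and every Borel function $\phi\ge0$,*

$$\int\phi(x[G+f])\,p(c)\,dc\ \ge\ \int_{\mathcal D_G}\phi(x[G])\,p_{\lambda_G(c)}(c)\,dc.\tag{9}$$

This is a weighted form of the fact that Minkowski addition increases surface area measures (Schneider 2014). We give a direct proof.

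**Proof:** We allow $\phi$ to depend on the optimal value as well as the solution. First let $L$ be a polytope with ordered vertices. For $c\in\mathcal D_G$, let $\ell$ be the first vertex with $\ell^\top x[G]=f(x[G])$, and set $\Phi(c)=c+\lambda_G(c)\ell$. By (7), the problem with constraint $G+f$ and revenue $\Phi(c)$ has value $\lambda_G(c)$ and optimal direction $x[G]$.

A point of $\mathcal D_{G+f}$ determines this value and direction, hence $\ell$, and hence $c$. It therefore has at most one preimage under $\Phi$. On each Borel piece where $\ell$ is constant, $\Phi$ is the restriction of a locally Lipschitz map with Jacobian

$$\det(I+\ell\,\nabla\lambda_G^\top)=1+f(\nabla\lambda_G)\ge1.$$

The area formula gives $\int_{\mathcal D_G}F(\Phi(c))\,dc\le\int F(y)\,\#\Phi^{-1}(y)\,dy$ for Borel $F\ge0$. In particular, null sets have null preimages, so $\Phi(c)\in\mathcal D_{G+f}$ almost everywhere. Take $F$ to be the integrand on the left of (9), and use $p(\Phi(c))\ge p_{\lambda_G(c)}(c)$.

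For general $L$, take polytopes decreasing to $L$, with support functions $f_m\downarrow f$. Then $\lambda_{G+f_m}\uparrow\lambda_{G+f}$. For almost every $c\in\mathcal D_{G+f}$, the maximizers for $G+f_m$ form a maximizing sequence for $G+f$. This sequence is bounded because $\lambda_{G+f}$ is finite near $c$, so it converges to the unique maximizer.

Dominated convergence now proves the inequality for continuous $\phi$ with compact support in $\{x\in X:C(x)=1\}\times(0,\infty)$. Both sides are integrals against finite Borel measures on this space, so it holds for all Borel $\phi\ge0$. □

**Lemma 3** *Let $\psi,\Lambda\ge0$ be finite Borel functions of $c$, and let $\tau\ge0$. Then*

$$E\Big[\psi\Big(1-\frac{p_\Lambda}p\Big)\Big]\le\tau E[\psi\Lambda]+\big\|(f(\nabla W)-\tau)_+\big\|_2\int_0^\infty\big\|\psi1_{\{\Lambda>s\}}\big\|_2\,ds.$$

**Proof:** By monotone convergence along inner polytopes containing $0$, we may assume that $L$ has vertices $\ell_1,\dots,\ell_m$. Extend $\nabla W$ to a Borel selection of subgradients. For $s>0$ let $y_s=c+s\ell_i$, where $i$ is the first index maximizing $W(c+s\ell_i)$. For every $j$,

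$$s(\ell_j-\ell_i)^\top\nabla W(y_s)\le W(c+s\ell_j)-W(y_s)\le0,$$

and the last inequality is strict for $j<i$. So $i$ is also the first index maximizing $\ell_i^\top\nabla W(y_s)$, and $y_s$ determines it. Thus $c\mapsto y_s$ is an injective piecewise translation, and $\int F(y_s)\,dc\le\int F$ for $F\ge0$.

The function $s\mapsto W(y_s)$ is convex. Its left derivative is at most $f(\nabla W(y_s))$, because $W(y_{s'})\ge W(c+s'\ell_i)$ for $s'<s$. Put $u=(f(\nabla W)-\tau)_+$. Since $p(y_s)=p_s(c)\le p(c)$,

$$p(c)-p_\Lambda(c)\le\int_0^\Lambda f(\nabla W(y_s))\,p(y_s)\,ds\le\tau\Lambda p(c)+\int_0^\Lambda u(y_s)\sqrt{p(y_s)p(c)}\,ds.$$

Multiply by $\psi$ and integrate over $c$. For each $s$, apply Cauchy–Schwarz and $\int u(y_s)^2p(y_s)\,dc\le\int u^2p$. □

The length of the shift is proportional to a sample optimal value, so we need a crude bound on that value. Let $G_0$ be $1/k$ times the sum of the $k-1$ largest of $g_1,\dots,g_{n-1}$.

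To break ties when ranking losses, attach an independent uniform label to each scenario. Let $U_i(x)$ be the conditional probability that a fresh scenario ranks worse than scenario $i$ at $x$. For fixed $x$, it is uniform on $(0,1)$, and $g_i(x)=Q_x(U_i(x))$ almost surely.

**Lemma 4** *For each fixed $c$ with $v(c)>0$, $\ P(\lambda_{G_0}(c)>64v(c))\le K\kappa d/k$.*

**Proof:** Since $G_0\le R$, (6) gives $P(G_0(z)>2)\le4\kappa/k$ for $z\in\Omega$. We also claim that

$$P\big(G_0(y)<C(y)/16\big)\le2e^{-k/(2048\kappa)},\qquad y\in X.\tag{10}$$

Scale so that $C(y)=1$, and put $Y_i=g_i(y)1\{U_i(y)\le\alpha/4\}$ for $i<n$. By (2) and (5), $\sum EY_i\ge k/8$ and $\sum EY_i^2\le4\kappa k$. A sum of independent nonnegative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum EY_i^2))$ (Maurer 2003). Take $t=k/16$. Moreover $kG_0(y)\ge\sum Y_i$ unless at least $k$ indicators equal one, which has probability at most $\binom nk(\alpha/4)^k\le(e/4)^k$. This proves (10).

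Now scale so that $v(c)=1$. Let $H=\{z\in\Omega:c^\top z\ge0\}$ and $B=H-H$. The set $H$ is a convex body containing $0$, and $\operatorname{vol}B\le4^d\operatorname{vol}H$ (Rogers and Shephard 1957).

Suppose $\lambda_{G_0}(c)>64$. Choose $x\in X$ with $c^\top x=1$ and $G_0(x)\le1/64$. Let $t$ be the largest number in $[0,64]$ with $tx\in65B$. For every $z\in H$, the point $y=z+tx$ lies in $X\cap66B$ and has $C(y)\ge64$. Indeed, if $t=64$, then $C(y)\ge c^\top y\ge64$. If $t<64$, then $tx$ is on the boundary of $65B$, whereas $C(y)<64$ would give $tx\in64H-H\subseteq64B$.

If $G_0(z)\le2$, it follows that $G_0(y)\le3<C(y)/16$. So one of the sets

$$\{z\in H:G_0(z)>2\},\qquad\{y\in X\cap66B:G_0(y)<C(y)/16\}$$

has volume at least $\frac12\operatorname{vol}H$. By Fubini's theorem and Markov's inequality, this has probability at most $8\kappa/k+4\cdot264^de^{-k/(2048\kappa)}$. That is at most $K\kappa/k$ once $k/(\kappa d)$ exceeds an absolute constant. Otherwise the lemma is trivial. □

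Set $\Lambda=64v(c)$ and $\mathcal E=\{c\in\mathcal D_{G_0},\ \lambda_{G_0}(c)\le\Lambda\}$, and write

$$x'=x[G_0],\qquad\bar x=x[\hat C],\qquad\check x=x[T_{k-1}/k],\qquad\rho=7\kappa J\|\Lambda\|_4/k.$$

Neither $x'$ nor $\mathcal E$ depends on scenario $n$. Let $E_n$ denote expectation over that scenario alone. Let $I(x)$ be the indicator that it is among the $k$ worst at $x$.

**Corollary 1** *Let $\phi(x)\ge0$ depend on $x$ and the scenarios, and vanish when $I(x)=0$. If $E_n\phi(x)\le1$ and $E_n\phi(x)^2\le9\kappa/\alpha$ at every point $x$ that can be returned, then*

$$E\phi(\bar x)\ge E[\phi(x');\mathcal E]-\rho.$$

**Proof:** Let $f=g_n/k$. Then $\hat C\ge G_0+f$, with equality wherever $I=1$. By (8), $\phi(\bar x)\ge\phi(x[G_0+f])$ almost surely.

Condition on the scenarios. Apply Lemma 2, and then Lemma 3 with $\psi=\phi(x')1_{\mathcal E}$ and $\tau=J/k$. Now average over the scenarios. By Cauchy–Schwarz and Assumption 2, the amount subtracted from $E\psi$ is at most

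$$\frac JkE\Lambda+\frac{J\sqrt{\kappa\alpha}}k\cdot3\sqrt{\frac\kappa\alpha}\int_0^\infty\sqrt{P(\Lambda>s)}\,ds.$$

Markov's inequality bounds the integral by $2\|\Lambda\|_4$. □

Put $h_i(x)=g_i(x)+1-C(x)$, with order statistics $h_{(1)}\ge\dots\ge h_{(n)}$. In this section $h_i=g_i$ at every returned point. The extra term is for use in Section 4. Whenever $x\in X$ and $C(x)\le1$, the variable $h_i(x)$ is nonnegative, has CVaR one, and satisfies (5). Let $a=k^{-1}\sum_{i\le k}h_{(i)}(\bar x)$.

**Lemma 5** *We have*

$$P(\mathcal E)-Ea\le\rho+3\sqrt{\beta/k}.\tag{11}$$

*If $k<n$, we also have*

$$P(\mathcal E)-Ea\le\rho+\beta\,E\big[h_{(k)}(\check x)-h_{(k+1)}(\bar x)\big].\tag{12}$$

**Proof:** For (11), take $\phi=I\,h_n1\{U_n\le\alpha\}/\alpha$. Corollary 1 applies by (5), and exchangeability gives $E\phi(\bar x)\le Ea$. Let $\pi=E_nI(x')$. Almost surely $I(x')=1\{U_n(x')<\pi\}$. Since quantiles are nonincreasing, (2) gives $E_n\phi(x')\ge\min\{\pi/\alpha,1\}$. It remains to show that

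$$E[(1-\pi/\alpha)_+;\mathcal E]\le3\sqrt{\beta/k}.\tag{13}$$

If $k=n$, then $\pi=1$. Otherwise we use an exchangeability argument of the kind found in scenario optimization (Ramponi and Campi 2018). Add $j$ fresh scenarios to the first $n-1$. With conditional probability $(1-\pi)^j$, none of them is among the $k$ worst at $x'$. In that case (8) shows that $x'$ remains the solution when $G_0$ is recomputed on the enlarged sample.

By exchangeability, the $k$ worst scenarios at the enlarged sample's solution form a uniformly random subset. With $s^2=n(n-k)/k\ge1$, we obtain

$$E[(1-\pi)^j;\mathcal E]\le\frac{\binom{n-1}k}{\binom{n-1+j}k}=\prod_{i=0}^{j-1}\frac{n-k+i}{n+i}\le\beta^j\prod_{i=0}^{j-1}\Big(1+\frac i{s^2}\Big).$$

For $j=\lceil s\rceil$ the right side is at most $e\beta^j$. Convexity gives $(1-\pi)^j\ge j\beta^{j-1}(\alpha-\pi)_+$. As $\alpha s=\sqrt{k\beta}$, (13) follows.

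For (12), let $t(x)$ be the $k$th largest of $h_1(x),\dots,h_{n-1}(x)$. By (2), $m(x):=t+E_n(h_n-t)_+/\alpha\ge1$. Take

$$\phi=\frac Im\Big(t+\frac{(h_n-t)_+}\alpha\Big).$$

Corollary 1 applies by (5). Since $h_n\le t$ when $I=0$, we have $E_n[\phi+(1-I)t/m]=1$. Therefore

$$P(\mathcal E)\le\rho+E\phi(\bar x)+E[(1-I(x'))\,t(x');\mathcal E].$$

When $I=1$ we have $t=h_{(k+1)}$. Exchangeability and $m\ge1$ then give

$$E\phi(\bar x)\le E\big[\alpha h_{(k+1)}(\bar x)+a-h_{(k+1)}(\bar x)\big]=Ea-\beta Eh_{(k+1)}(\bar x).$$

When $I(x')=0$, the inequality $T_{k-1}/k\ge G_0$ is tight at $x'$. Then $x'=\check x$ by (8), and $t(x')=h_{(k)}(\check x)$. The remaining expectation is thus at most $E[(1-I(\check x))h_{(k)}(\check x)]=\beta Eh_{(k)}(\check x)$. □

**Proof of Theorem 1:** Suppose $v>0$, and write $R=R(x^*)$. If $\hat v<\infty$, then $a=\hat C(\bar x)=1/C(\hat x)$, and (7) gives $v\le\hat v\,\hat C(x^*)\le\hat vR$. With our convention for $\hat v=\infty$, in all cases

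$$0\le a=(1-\Gamma)\frac v{\hat v}\le\frac v{\hat v}\le R.$$

In particular $\Gamma R\le R-a$. Since $\Gamma(1-R)\le\frac12\Gamma+\frac12(1-R)^2$, we get $\Gamma\le2(R-a)+(R-1)^2$. Given $c$, the mean of $R$ is one. So (6) yields

$$e_k\le4\Delta_k+4\kappa/k,\qquad\Delta_k:=P(v>0)-Ea\ge0.\tag{14}$$

Lemma 4 gives $P(v>0)-P(\mathcal E)\le K\kappa d/k$, and $\rho=448\kappa D/k$. Part a) follows from (11).

For b), let $k-w<j\le k$. Since $C_j\ge C_k$ and $j\ge k/2$, both assumptions hold at level $j$ with $2\kappa$ in place of $\kappa$ and no larger $D$. For $k-w\le j\le k$, define

$$\theta_j=E\big[g_{(j+1)}(\hat x_j)/C_j(\hat x_j)\big].$$

Then $0\le\theta_j\le Ea_j\le1$. At level $j$, the point $\check x$ is $\hat x_{j-1}/C_j(\hat x_{j-1})$. By (2), $(j-1)C_{j-1}\le jC_j$, so $Eh_{(j)}(\check x)\le\theta_{j-1}+1/(j-1)$. Now (12) gives

$$\Delta_j\le K\frac{\kappa(d+D)}k+\Big(1-\frac{j-1}n\Big)\theta_{j-1}-\Big(1-\frac jn\Big)\theta_j.$$

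Summed over the window, the last two terms telescope to at most one. Apply (14) at each level. □

**Remark 1** *The square-root term in a) cannot be removed. Take $X=\mathbb R$ and $g=\xi|x|$, where $\xi$ is Bernoulli with mean $\alpha\le1/2$. Then $\Delta_k=E(1-N/k)_+$ with $N$ binomial $(n,\alpha)$. This has order $k^{-1/2}$, and $e_k\ge\Delta_k$.*

## 4 GENERAL SIDE CONSTRAINTS

Budget, cardinality and integer constraints do not define convex cones. They can be handled if the typical parameter is the vector of mean returns. Let the net loss be $g(\xi,x)-\mu^\top x$, whose CVaR is $C(x)-\mu^\top x$. Among optimal solutions we always take the lexicographically first.

**Theorem 2** *Let $X$ be any nonempty compact set, with units chosen so that $C\le1$ on $X$. Let each $g(\xi,\cdot)\ge0$ be a maximum of finitely many linear functions. Suppose Assumption 1 holds, and Assumption 2 holds with $\mu$ in place of $c$.*

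*a) Let $r_j$ be the expected excess in true objective of the sample solution to $\min_{x\in X}\{(j/k)C_j(x)-\mu^\top x\}$. Then $r_k\le K\{\kappa J/k+\sqrt{\beta/k}\}$. If $k<n$ and $1\le w\le k/2$, then*

$$\frac1w\sum_{j=k-w+1}^kr_j\le K\Big\{\frac{\kappa J}k+\frac1w\Big\}.$$

*b) Suppose also that $X$ is convex and contains $0$. Fix $b>0$ and any $c$ with $\max_Xc^\top x>0$. The true and sample values of $\max\{c^\top x:x\in X,\ C(x)-\mu^\top x\le b\}$ satisfy*

$$E\Big|\frac{\hat v}v-1\Big|\le\frac Kb\Big\{\sqrt{\frac\kappa k}+\frac{\kappa J}k\Big\}.$$

If $X$ spans $\mathbb R^d$, the perturbation and moment condition of Lemma 1c), with $X$ in place of $\Omega$, give $J=Ad/\epsilon$. The dimension then enters only the $1/n$ terms.

**Proof:** For either program at level $k$, let $x[G]$ be the selected solution when $G$ replaces $C$, with no rescaling. Raising the function $G(x)-\mu^\top x$ while keeping its value at $x[G]$ does not change the selection. So (8) holds.

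Let $f=\max_i\ell_i^\top x$, and map $\mu$ to $\mu+\ell_i$, where $i$ is the first index active at $x[G]$. Then

$$G(x)+f(x)-(\mu+\ell_i)^\top x\ge G(x)-\mu^\top x,$$

with equality at $x[G]$. The same point is therefore selected, and the image of $\mu$ determines $i$. The map is an injective piecewise translation, which proves (9) with $\lambda_G\equiv1$ and $\mathcal D_G=\mathbb R^d$.

The proofs of Corollary 1 and Lemma 5 use only three properties of the rule $G\mapsto x[G]$: (8), (9), and $C\le1$ at returned points. They now apply with $\Lambda=1$ and $\mathcal E$ the sure event. Here $1-a=Z:=C(\hat x)-\hat C(\hat x)$, so

$$EZ\le7\kappa J/k+3\sqrt{\beta/k}.\tag{15}$$

For a), compare the sample objectives at $\hat x_j$ and $x_j^*$ and use (3). This gives $0\le r_j\le(j/k)EZ_j$, and the first claim follows.

For the second claim, halve $g$ and $\mu$. This preserves $\kappa$ and $J$ and ensures $C_j\le1$ for $j\ge k/2$. The level-$j$ problem minimizes $C_j(x)-(k/j)\mu^\top x$, and it satisfies the assumptions with constants at most $2\kappa$ and $J$. Its point $\check x$ is $\hat x_{j-1}$. Put $\theta_j=E[g_{(j+1)}(\hat x_j)+1-C_j(\hat x_j)]$, so that $0\le\theta_j\le1-EZ_j\le1$. Since $C_{j-1}-C_j\le1/(j-1)$, (12) gives

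$$EZ_j\le\frac{K\kappa J}k+\frac1{j-1}+\Big(1-\frac{j-1}n\Big)\theta_{j-1}-\Big(1-\frac jn\Big)\theta_j.$$

Summing over the window proves a).

For b), fix $\mu$ and $u>0$. If $Z<-u$, then $\hat x$ is feasible for the true problem with budget $b-u$. Let $y$ be the selected solution of that problem, which does not depend on the scenarios. Either $y=\hat x$, or $y$ is preferred to $\hat x$ and so violates the sample constraint. In both cases $\hat C(y)-C(y)>u$. By (3) and (6), $P(Z<-u)\le4\kappa/(ku^2)$. Hence $EZ_+\le EZ+4\sqrt{\kappa/k}$.

The point $b\hat x/(b+Z_+)$ is truly feasible, so $\hat v/v\le1+Z_+/b$. Likewise, with $Y=(\hat C(x^*)-C(x^*))_+$, the point $bx^*/(b+Y)$ is sample feasible, so $\hat v/v\ge1-Y/b$. Finally $EY\le2\sqrt{\kappa/k}$ by (6), and (15) completes the proof. □

## 5 A LOWER BOUND

The gap $\Gamma$ is defined for any nonzero portfolio in $X$, so it can be used to compare all methods.

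**Theorem 3** *Let $d\ge2$, $\kappa\ge1$, $0<\epsilon\le1$ and $\kappa d\le k\le n$. There are a polyhedral cone, a density $p$ and a finite family of scenario laws with the following properties. Assumptions 1 and 2 hold with $8\kappa$ in place of $\kappa$, and $D\le16d/\epsilon$. Every method that chooses a nonzero $x\in X$ from $c$ and $n$ scenarios has, on average over the family,*

$$E[\Gamma;v>0]\ge\frac1K\min\Big\{\frac{\kappa d}{\epsilon k},\sqrt{\frac{\kappa d}k}\Big\}$$

*at each level $j$ with $k/2\le j\le k$.*

Thus the order $\kappa(d+D)/k$ in Theorem 1b) is optimal once $k\ge\kappa d/\epsilon^2$. Taking $\epsilon$ small shows that every method has a gap of at least order $\sqrt{\kappa d/k}$ for some fixed $c$ and some law.

**Proof:** We use Assouad's hypercube method. Let $m=d-1$, write $x=(x_0,z)$, and take $X=\{|z_i|\le x_0\text{ for all }i\}$. Put $\gamma=\frac12\sqrt{\kappa m/k}\le\frac12$, and index the laws by $\omega\in\{-1,1\}^m$.

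With probability $1-\alpha/(2\kappa)$ the loss is zero. Otherwise it is $2\kappa(x_0+Sz_i/2)_+$, where $i$ is uniform on $\{1,\dots,m\}$ and $S$ is a sign with conditional mean $\gamma\omega_i$. On $X$,

$$C(x)=\frac{Eg(\xi,x)}\alpha=x_0+\frac\gamma{2m}\omega^\top z\in\Big[\frac34x_0,\frac54x_0\Big].$$

For $j\ge k/2$ we have $C_j=(k/j)C$, so $\Gamma$ does not depend on the level. On all of $\mathbb R^d$, $Eg^2\le\frac92\kappa\alpha|x|_\infty^2$. This gives Assumption 1 with $8\kappa$.

Let $c^0=(1,0,\dots,0)$ and $p(c)\propto\exp(-J|c-c^0|_1)$, with $J=8d/\epsilon$. Then $|\nabla W|_\infty=J$, so Assumption 2 holds. Since $v\le\frac43|c|_1$ and $J|c-c^0|_1$ is Gamma$(d)$, we have $\|v\|_4\le2$ and $D\le16d/\epsilon$.

Scale the method's output so that $x_0=1$. When $v>0$, the quantity $\Gamma vC(x)=vC(x)-c^\top x$ is affine in $z$ and nonnegative on the cube. Its slopes are $s_i=v\gamma\omega_i/(2m)-c_i$, so it is at least $\sum_i(|s_i|+s_iz_i)$. Let

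$$\mathcal A_i=\{|c-c^0|_1\le1/2,\ |c_i|\le\gamma/(8m)\}.$$

On $\mathcal A_i$ we have $1/2\le v\le2$ and $\omega_is_i\ge\gamma/(8m)$. Hence

$$\Gamma1_{\{v>0\}}\ge\frac\gamma{20m}\sum_{i=1}^m(1+\omega_iz_i)1_{\mathcal A_i}.$$

The coordinates of $c$ are independent. Markov's inequality for those other than $c_i$ gives $P(\mathcal A_i)\ge\frac12(1-e^{-\gamma/\epsilon})\ge\frac14\min\{1,\gamma/\epsilon\}$.

Flipping $\omega_i$ changes the law of the sample by a relative entropy of

$$\frac k{2\kappa m}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3k\gamma^2}{2\kappa m}=\frac38.$$

By Pinsker's inequality the total variation distance is below $1/2$. For uniform $\omega$, it follows that $E[1+\omega_iz_i\mid c]\ge1/2$. The expected gap is therefore at least $\min\{\gamma,\gamma^2/\epsilon\}/160$. □

**Remark 2** *The same example shows that the dimension affects the optimal value at a fixed $c$. Take $\gamma=0$ and $c=c^0$, so that $v=1$ and $M\le8\kappa/\alpha$. Let $\Sigma_i$ be the sum of the sampled signs with index $i$. It has variance $\nu=k/(2\kappa m)\ge1/2$ and fourth moment at most $5\nu^2$, so $E|\Sigma_i|\ge\sqrt{\nu/5}$. Choosing $x_0=1$ and $z_i=-\operatorname{sign}\Sigma_i$ gives $E[v/\hat v]\le1-\sqrt{\kappa m/(10k)}$.*

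## 6 FUTURE DIRECTIONS

Remark 1 shows that the value and risk errors can have order $n^{-1/2}$ at an exceptional confidence level. We do not know whether the expected gap $\Gamma$ can be that large under Assumptions 1 and 2. Nor have we proved a $1/n$ gap for the constrained form of the problem when a budget constraint also binds, or treated other coherent risk measures.

Ghosh (2008) suggested designing estimators that minimize $M$. The typical gap in Theorem 1 is bounded linearly in $M+1/\alpha$, which strengthens the case for that goal. Pursuing it would require a version of Lemma 5 for scenarios that carry importance-sampling weights.
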